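# Tight Trade-offs for Dynamic Recoverable Robust Timetabling on Arbitrary Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timetable is recoverable robust if it can be repaired within a recovery budget $\Delta$ after each of up to $\sigma$ delays of size at most $\alpha$. The budget limits either the number of late events or the sum of their delays. We study both limitations on arbitrary directed acyclic graphs, with $\sigma$ part of the input. For every constant $\lambda>1$, we determine the threshold factor by which a polynomial-time algorithm has to exceed $\Delta$ if its timetable may cost $\lambda$ times the optimum. The threshold is $\frac{e}{e-1}$ for the sum of delays and $\frac{e}{e-1}\cdot\frac{\lambda}{\lambda-1}$ for the number of late events. For fixed $\sigma$, the factor $\frac{e}{e-1}$ disappears from both. The algorithms are deterministic. The lower bounds assume $\mathrm P\ne\mathrm{NP}$ and, for the number of late events, also the Small Set Expansion Hypothesis. The main tool is a decomposition that replaces any set of interacting delays, with arbitrarily small loss, by independently acting pieces from a list of polynomial size.

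**Key words:** Recoverable robustness, timetabling, delay propagation, bicriteria approximation, hardness of approximation.

## 1 Introduction

A plan that has to stay feasible under every disturbance is usually expensive. Two ideas are commonly used to lower its cost. *Budgeted uncertainty* [2] bounds the number of disturbances. *Recoverable robustness* [16] allows the plan to be repaired, as long as the repair is small.

Cicerone, Di Stefano, Schachtebeck and Schöbel [6] (see also [7]) developed recoverable robustness for a sequence of $\sigma$ disturbances and applied it to timetabling. Each disturbance lengthens one activity of an acyclic network by at most $\alpha$. After each of them, either the number of late events (*limited-events*) or the sum of their delays (*limited-delay*) has to be at most $\Delta$. The planner must decide where to place slack time so that this holds at minimum cost.

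So far, this question has been answered only in special cases. In [6], the limited-events problem is stated to be NP-hard, it is solved on linear graphs for $\sigma=1$, and the best *uniform* slack on linear graphs is determined for both limitations. For arbitrary networks, that paper uses strictly robust timetables. Their guarantee $1+\alpha/L_{min}$, where $L_{min}$ is the shortest duration, is unbounded and does not profit from recovery. Later work gave hardness results and exact algorithms for a single delay in special cases, including trees [5, 8], and integer programs for periodic timetables [12]. For fixed $\sigma$, the limited-delay problem is a linear program of polynomial size, obtained by listing the scenarios as in [16].

Results on related models do not cover the general case. The approximation algorithms for two-stage robust covering [9, 11] need nonnegative recourse coefficients, which precedence constraints do not have. Anchor-robust scheduling [1] protects one set of events in all scenarios, whereas here the late events may depend on the scenario. The main obstacle is that delays reinforce each other: several delays along a path can break through a buffer that absorbs each of them alone.

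In this paper we treat all acyclic networks and all values of $\sigma$. A *$(\lambda,\beta)$-algorithm* runs in polynomial time, pays at most $\lambda$ times the optimum for budget $\Delta$, and returns a timetable that can be recovered within $\beta\Delta$. For every constant $\lambda>1$ we determine the threshold for $\beta$:

| Limitation | $\sigma$ fixed | $\sigma$ part of the input |
|---|---|---|
| limited-events | $\frac{\lambda}{\lambda-1}$ | $\frac{e}{e-1}\cdot\frac{\lambda}{\lambda-1}$ |
| limited-delay | $1$ (known) | $\frac{e}{e-1}$ |

For every constant $\beta$ above the threshold there is a $(\lambda,\beta)$-algorithm. For $\beta\ge1$ below it there is none unless $\mathrm P=\mathrm{NP}$, where the first row also assumes the Small Set Expansion Hypothesis (SSEH). In particular, for any fixed $\varepsilon>0$, a cost of $1+\varepsilon$ times the optimum suffices to keep the total delay within $1.582\,\Delta$. This $\varepsilon$ is necessary: for $\lambda=1$ and $\sigma$ part of the input, no constant $\beta$ is possible unless NP has quasi-polynomial Las Vegas algorithms. To our knowledge, no guarantee with constant $\lambda$ and $\beta$ was previously known for either entry of the last column. The degree of our running times grows as the parameters approach their limits.

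The central new ingredient is Theorem 1. It shows that, up to a small loss, all reinforcement between delays takes place inside *bursts*, which come from a list of polynomial size that does not depend on the timetable. Finding a bad scenario then becomes a submodular maximization problem.

Several supporting ideas are borrowed. Cutting a tree into simple pieces at a small overhead is in the spirit of $k$-restricted Steiner trees [3]. Approximate separation in the ellipsoid method is used as in [4, 11]. Replacing an indicator by a hinge function is familiar from chance constraints [18], and the curve $\lambda/(\lambda-1)$ from unbalanced cuts [15]. The lower bounds start from theorems of Feige [10], Manurangsi [17], and Halperin and Krauthgamer [14]. Feige's theorem has also been applied to project delays in a different model [22].

Section 2 describes the model. Section 3 proves the decomposition and presents an algorithm common to both limitations. Sections 4 and 5 give the matching lower and upper bounds for limited-events and limited-delay, respectively.

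## 2 The model

### 2.1 Timetables and dynamic recovery

We use the model of [6]. Let $G=(V,A)$ be a directed acyclic graph (DAG) with $n$ nodes, all reachable from a node $v_1$. Nodes are called *events* and arcs *activities*. Activity $a$ has a minimum duration $L_a>0$. All input numbers are rational.

A *timetable* is a vector $\pi\in\mathbb R_{\ge0}^V$ in which every activity $a=(u,v)$ has nonnegative *slack* $s_a=\pi_v-\pi_u-L_a$. For a path $P$, we write $L(P)$ and $s(P)$ for the sums over its arcs. The cost of $\pi$ is one of

$$\text{(P1)}\quad f(\pi)=\sum_{a=(u,v)\in A}w_a(\pi_v-\pi_u),\qquad\qquad\text{(P2)}\quad f(\pi)=\sum_{v\in V}w_v\pi_v,$$

with nonnegative weights. All our results hold for each of the two objectives.

In each of $\sigma\ge1$ steps, the duration of one activity $a$ is changed to a value in $[L_a,L_a+\alpha]$. After each step, a recovery algorithm must produce a timetable $\pi'\ge\pi$ for the current durations such that

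$$\sum_{v\in V}\varphi(\pi'_v-\pi_v)\le\Delta .$$

The function $\varphi$ specifies the limitation:

- **limited-events:** $\varphi(0)=0$ and $\varphi(z)=1$ for $z>0$;
- **limited-delay:** $\varphi(z)=z$.

**Definition 1.** *A timetable is* $\Delta$-robust *if such a recovery is possible for every sequence of at most $\sigma$ steps. The minimum cost of a $\Delta$-robust timetable is denoted by $\mathrm{OPT}(\Delta)$.*

We choose the unit of time so that $\alpha=1$, and we may assume $\sigma\le|A|$. Our algorithms allow any rational $\Delta\ge0$, and our lower bounds use integral $\Delta$.

A *scenario* is a set $S\subseteq A$ with $|S|\le\sigma$. For $0<t\le1$, let

$$d^t_v(\pi,S)=\max_P\big(t\,|P\cap S|-s(P)\big),\qquad D^t(\pi)=\max_S\sum_{v\in V}\varphi\big(d_v^t(\pi,S)\big).\tag{1}$$

The first maximum is over all paths ending in $v$, including the path without arcs. The second is over all scenarios. Thus $d_v^t(\pi,S)$ is the delay of $v$ when each activity of $S$ is lengthened by $t$, and $v$ is *late* if this value is positive. We omit the superscript when $t=1$.

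**Lemma 1.** *A timetable $\pi$ is $\Delta$-robust if and only if $D(\pi)\le\Delta$.*

*Proof.* For durations $L'$, the componentwise least timetable $\pi'\ge\pi$ is given by $\pi'_v=\max(\pi_u+L'(P))$, taken over all $u$ and all $u$–$v$ paths $P$. It is a best recovery under both limitations, it needs no knowledge of later steps, and it is monotone in $L'$. For $L'=L+\mathbf 1_S$ it equals $\pi+d(\pi,S)$. Every vector $L+\mathbf 1_S$ with $S$ a scenario can arise within $\sigma$ steps, and every vector that can arise is dominated by one of these. □

**Lemma 2.** *If $\pi$ is a timetable and $\lambda\ge1$, then $\lambda\pi$ is a timetable of cost $\lambda f(\pi)$, and $d_v(\lambda\pi,S)\le\lambda\, d_v^{1/\lambda}(\pi,S)$ for all $v$ and $S$.*

*Proof.* The slack of $a$ in $\lambda\pi$ is $\lambda s_a+(\lambda-1)L_a\ge\lambda s_a$. Substitute this into (1). □

### 2.2 Price of robustness and bicriteria algorithms

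**Definition 2.** *Let $\lambda,\beta\ge1$ be rational constants. A* $(\lambda,\beta)$-algorithm *is a deterministic polynomial-time algorithm that returns, for every instance, a $\beta\Delta$-robust timetable of cost at most $\lambda\,\mathrm{OPT}(\Delta)$. Unless stated otherwise, $\sigma$ is part of its input.*

When run with budget $\Delta/\beta$, such an algorithm is robust for budget $\Delta$ in the sense of [6]. Its *price of robustness*, the worst ratio between its cost and that of a cheapest timetable, is then at most $\lambda$ times the best price attainable for budget $\Delta/\beta$.

Uniform slack gives no guarantee of this kind.

*Example 1.* Take a linear graph with all durations $\varepsilon$, let $\sigma=\Delta=1$, and use (P1) with weight $1$ on the last activity and $0$ elsewhere. Slack $1$ on all activities but the last gives a $1$-robust timetable of cost $\varepsilon$. A uniform slack of cost at most $\lambda\varepsilon$ is smaller than $\lambda\varepsilon$. If $\varepsilon\le1/(2\lambda n)$, a delay on the first activity then makes $n-1$ events late by at least $1/2$.

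Throughout the paper, $\rho=e/(e-1)$.

## 3 A general approach for arbitrary DAGs

The effect of a scenario can be far larger than the sum of the effects of its delays.

*Example 2.* Let a path of two activities with slack $0$ end in an event $u$, and let $N$ activities with slack $1$ lead from $u$ to $N$ further events. Any single delay makes at most two events late. Delaying both activities of the path makes $N+2$ events late.

We first show how to confine this effect to pieces with a short description.

### 3.1 Decomposing a scenario into bursts

For $B\subseteq A$ and $v$ reachable from $u$, let $\ell_B(u,v)$ be the maximum of $L(P)+|P\cap B|$ over all $u$–$v$ paths $P$. This value is monotone in $B$. Since $G$ is acyclic, paths can be concatenated, and hence

$$\ell_B(u,v')\ge\ell_B(u,v)+\ell_B(v,v').\tag{2}$$

**Definition 3.** *Let $j\ge1$, and suppose that some $u$–$v$ path has at least $j$ arcs. Among these paths, fix one with maximum $L(P)$. The set of its first $j$ arcs is the* segment $\mathrm{Seg}(u,v,j)$. *A* $k$-burst *is a union of at least one and at most $3k^2$ segments. A family $\mathcal C$ of $k$-bursts is* admissible *if $\sum_{B\in\mathcal C}|B|\le\sigma$.*

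There are at most $n^3$ segments, and they are found by dynamic programming over the number of arcs. So all $k$-bursts can be listed in polynomial time for fixed $k$, although a single burst may contain many activities. By construction,

$$\ell_{\mathrm{Seg}(u,v,j)}(u,v)\ge L(P)+j\quad\text{for every $u$–$v$ path $P$ with at least $j$ arcs.}\tag{3}$$

We begin with a lemma on rooted forests. Roots have depth $1$, and every element counts as its own ancestor and descendant. For a set $Q$ of elements, $\widehat Q$ is the set of their ancestors and $m(Q)$ is their minimum depth.

**Lemma 3.** *For every integer $k\ge1$, the elements of a rooted forest can be partitioned into parts $Q$ that satisfy*

$$|\widehat Q|\le(1+1/k)\,|Q|\qquad\text{and}\qquad|\widehat Q|\le3k\,m(Q).$$

*Proof.* We remove parts one at a time, keeping the remaining set closed under taking ancestors. Call a remaining element $a$ *heavy* if it has at least $k\cdot\mathrm{depth}(a)$ remaining proper descendants.

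While heavy elements exist, choose a deepest one, $a$, and put $m=\mathrm{depth}(a)+1$. No child of $a$ is heavy, so the remaining subtree of each child has at most $km$ elements. Collect such subtrees until their union $Q$ first has at least $k(m-1)$ elements, and remove $Q$. Then $m(Q)=m$ and $k(m-1)\le|Q|\le2km$. Since $|\widehat Q|=|Q|+m-1$, both inequalities hold.

When no heavy element is left, each remaining tree has at most $k$ elements. It forms a part with $\widehat Q=Q$ and $m(Q)=1$. □

A *branching* is a set $F\subseteq A$ with at most one arc entering each event. Given $F$, let $P_v$ be the maximal path in $F$ that ends in $v$, and let $o(v)$ be its first event.

**Lemma 4.** *Let $k\ge2$ be an integer, $F$ a branching and $S\subseteq F$. There is a family $\mathcal C$ of $k$-bursts with $\sum_{B\in\mathcal C}|B|\le(1+1/k)|S|$ such that, for every $v$ with $P_v\cap S\ne\emptyset$, some $B\in\mathcal C$ satisfies*

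$$\ell_B(o(v),v)\ge L(P_v)+(1-2/k)\,|P_v\cap S|.$$

*Proof.* Turn $S$ into a rooted forest: the parent of $(u,v)\in S$ is the last arc of $S$ on $P_u$, if there is one. The depth of $(u,v)$ is then $|P_v\cap S|$. Partition this forest by Lemma 3. We construct one burst for each part $Q$.

Let $m=m(Q)$ and $b=\lceil m/k\rceil$. Call $c\in\widehat Q$ a *checkpoint* if its depth is a multiple of $b$ and it has a descendant in $\widehat Q$ of depth $\mathrm{depth}(c)+b-1$. Assign to $c$ the $b$ elements on the forest path from $c$ to one such descendant. They all lie in $\widehat Q$.

These sets are pairwise disjoint. Indeed, checkpoints of equal depth have disjoint subtrees, and checkpoints of different depths use disjoint ranges of depths. So the number of checkpoints is at most $|\widehat Q|/b\le3k^2$.

Consider a checkpoint $c$ of depth $jb$, and let $v_c$ be its head. If $j=1$, put $u_c=o(v_c)$. Otherwise, let $u_c$ be the head of the ancestor of $c$ at depth $(j-1)b$. The path in $F$ from $u_c$ to $v_c$ contains $b$ arcs of $S$, so $\mathrm{Seg}(u_c,v_c,b)$ exists. Let $B_Q$ be the union of these segments over all checkpoints. It consists of at most $3k^2$ segments, and

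$$|B_Q|\le|\widehat Q|\le(1+1/k)|Q|.$$

Summing over the parts proves the bound on the total size.

Now let $q=|P_v\cap S|\ge1$, let $a$ be the last arc of $S$ on $P_v$, and let $Q$ be the part that contains $a$. The depth of $a$ is $q$, so $q\ge m$. Put $j=\lfloor(q-b+1)/b\rfloor$. From $b-1<m/k$ we get

$$jb\ge q-2(b-1)>q-2m/k\ge(1-2/k)\,q\ge0 .$$

In particular $j\ge1$. Since $jb+b-1\le q$, the ancestors of $a$ at depths $b,2b,\dots,jb$ are checkpoints. Their heads cut $P_v$ into $j$ paths of the form $u_c$–$v_c$ and a final, possibly empty, path. Applying (3) to the first $j$ paths and then (2) gives $\ell_{B_Q}(o(v),v)\ge L(P_v)+jb$. □

It remains to remove the overhead in the number of delays.

**Theorem 1.** *Let $1/\gamma\ge2$ be an integer and $k=4/\gamma^2$. Let $S$ be a scenario, $F$ a branching, and $m_v=|P_v\cap S|$. Give arbitrary nonnegative weights to the events with $m_v\ge1$. Then there is an admissible family $\mathcal C$ of $k$-bursts such that the events $v$ with*

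$$\ell_B(o(v),v)\ge L(P_v)+(1-\gamma)\,m_v\quad\text{for some }B\in\mathcal C\tag{4}$$

*carry at least a fraction $1-\gamma$ of the total weight.*

*Proof.* We may assume $\emptyset\ne S\subseteq F$. If $\sigma<k$, let $B$ be the union of $\mathrm{Seg}(u,v,1)$ over all $(u,v)\in S$. This is a $k$-burst with $|B|\le\sigma$. By (2) and (3), it satisfies (4) for every event.

Let $\sigma\ge k$ and $\sigma'=\lfloor\sigma k/(k+1)\rfloor$. Choose a uniformly random subset $S'\subseteq S$ of size $\min\{|S|,\sigma'\}$. Each arc of $S$ is omitted with probability at most

$$1-\frac{\sigma'}{\sigma}\le\frac1{k+1}+\frac1\sigma\le\frac2k .$$

Lemma 4, applied to $S'$, yields an admissible family.

Fix $v$ with $m_v\ge1$. By Markov's inequality, the probability that more than $\gamma m_v/2$ arcs of $P_v\cap S$ are omitted is at most $4/(k\gamma)=\gamma$. If this does not happen, then (4) holds, because $(1-2/k)(1-\gamma/2)\ge1-\gamma$. So the expected weight of the events satisfying (4) is at least a fraction $1-\gamma$ of the total, and some choice of $S'$ attains this. □

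The theorem applies to our problem because delays spread along a branching.

**Lemma 5.** *For all $\pi$, $S$ and $t$, there is a branching such that $d^t_v(\pi,S)=t\,|P_v\cap S|-s(P_v)$ for every event $v$.*

*Proof.* By (1), every late event $v$ has an entering arc $a=(u,v)$ with $d_v^t=d_u^t+t\,|\{a\}\cap S|-s_a$. Choose one such arc for each late event, and none for the other events. Then $o(v)$ is not late, and summing along $P_v$ proves the claim. □

### 3.2 A linear relaxation

For $v$ reachable from $u$, define

$$z_{uv}(\pi)=\pi_v-\pi_u-\ell_\emptyset(u,v),\qquad E_S(u,v)=\ell_S(u,v)-\ell_\emptyset(u,v).$$

Both values are nonnegative when $\pi$ is a timetable, and $d_v(\pi,S)=\max_u\big(E_S(u,v)-z_{uv}(\pi)\big)$. We measure the effect of $S$ on $v$ by

$$h_v(\pi,S)=\begin{cases}\max\Big(\{0\}\cup\Big\{1-\dfrac{z_{uv}(\pi)}{E_S(u,v)}\ :\ E_S(u,v)>0\Big\}\Big)&\text{for limited-events,}\\[2mm] d_v(\pi,S)&\text{for limited-delay.}\end{cases}$$

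In both cases, $h_v(\cdot,S)$ is the maximum of at most $n+1$ affine functions that are computable in polynomial time. If $\pi$ is a timetable, then $h_v(\pi,S)$ is monotone in $S$ and $0\le h_v(\pi,S)\le\varphi(d_v(\pi,S))$. By Lemma 1, the polyhedron

$$\Pi=\Big\{\text{timetables }\pi\ :\ \sum_{v\in V}h_v(\pi,S)\le\Delta\ \text{ for every scenario }S\Big\}$$

therefore contains all $\Delta$-robust timetables. Its inequalities have polynomial encoding length.

**Lemma 6.** *Let $\pi$ be a timetable, $P$ a $u$–$v$ path, and $\tau>s(P)$. If $\ell_B(u,v)\ge L(P)+\tau$, then $h_v(\pi,B)\ge1-s(P)/\tau$ for limited-events, and $h_v(\pi,B)\ge\tau-s(P)$ for limited-delay.*

*Proof.* Let $c=\ell_\emptyset(u,v)-L(P)\ge0$. Then $0\le z_{uv}=s(P)-c<\tau-c\le E_B(u,v)$. Hence $E_B(u,v)-z_{uv}\ge\tau-s(P)$ and

$$\frac{z_{uv}}{E_B(u,v)}\le\frac{s(P)-c}{\tau-c}\le\frac{s(P)}{\tau}.\qquad\square$$

### 3.3 The algorithm

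Fix $\gamma$ and $k$ as in Theorem 1. For a timetable $\pi$ and a family $\mathcal C$ of $k$-bursts, let

$$\Psi_\pi(\mathcal C)=\sum_{v\in V}\max_{B\in\mathcal C}h_v(\pi,B),\qquad\Psi_\pi(\emptyset)=0 .$$

This function ignores all reinforcement between different bursts. As a sum of maxima of nonnegative numbers, it is monotone and submodular. Sviridenko's algorithm [21] maximizes a nonnegative monotone submodular function under a knapsack constraint within a factor $1-1/e=1/\rho$. It is deterministic and uses polynomially many evaluations.

> **Procedure** $\mathsf{Test}_\gamma$
>
> INPUT: a vector $\pi\in\mathbb Q^V$.
>
> 1. If $\pi$ is not a timetable, return a violated timetable constraint.
> 2. Compute an admissible family $\mathcal C$ by applying Sviridenko's algorithm to $\Psi_\pi$.
> 3. If $\Psi_\pi(\mathcal C)\le\Delta$, *accept* $\pi$.
> 4. Otherwise, let $S=\bigcup_{B\in\mathcal C}B$. For each $v$, choose an affine piece $g_v$ of $h_v(\cdot,S)$ that attains the maximum at $\pi$. Return the inequality $\sum_vg_v\le\Delta$.

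In Step 4, $S$ is a scenario, and $\sum_vh_v(\pi,S)\ge\Psi_\pi(\mathcal C)>\Delta$ by monotonicity. So every returned inequality is valid for $\Pi$ and violated by $\pi$. In particular, all points of $\Pi$ are accepted. An accepted timetable need not lie in $\Pi$, but it satisfies

$$\Psi_\pi(\mathcal C)\le\rho\Delta\quad\text{for every admissible family }\mathcal C.\tag{5}$$

**Lemma 7.** *An accepted timetable of cost at most $\mathrm{OPT}(\Delta)$ can be computed in time $n^{O(1/\gamma^4)}$ times a polynomial in the input length.*

*Proof.* There are $n^{O(1/\gamma^4)}$ bursts, so $\mathsf{Test}_\gamma$ runs within the stated time. Given a separation oracle for a polyhedron whose inequalities have polynomial encoding length, the ellipsoid method finds a point of it or certifies that it is empty, in oracle-polynomial time [13, Chapter 6].

For a rational $C$, run this method on $\Pi\cap\{f\le C\}$. Answer each query by checking $f\le C$ and then calling $\mathsf{Test}_\gamma$, and stop as soon as a query is accepted. Up to that moment, all answers are correct answers of a separation oracle. So the run either yields an accepted timetable of cost at most $C$, or proves $C<f^*$, where $f^*=\min_\Pi f\le\mathrm{OPT}(\Delta)$.

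The number $f^*$ is nonnegative and rational, and its denominator is at most a known bound $N$ of polynomial encoding length. By bisection, maintain a number $C_0<f^*$ and an accepted timetable of cost at most $C_1$. Start with $C_0=-1$ and a timetable with slack at least $1$ everywhere, which lies in $\Pi$. Stop when $C_1-C_0<1/N^2$.

The interval $(C_0,C_1]$ now contains at most one rational with denominator at most $N$. If there is one, find it by continued fractions and perform one more run with this value. If $f^*\le C_1$, this value is $f^*$, and the run yields an accepted timetable of cost at most $f^*$. Otherwise the timetable already held costs less than $f^*$. Return the cheapest accepted timetable found. □

We denote the algorithm of Lemma 7 by $\mathsf{Alg}_\gamma$.

## 4 Limiting the number of late events

### 4.1 Lower bounds

NP-hardness refers to deterministic many-one reductions. The SSEH [19] asserts that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish two kinds of regular weighted graphs. In the first, some set containing a fraction $\delta$ of the nodes has edge expansion at most $\eta$. In the second, all such sets have edge expansion at least $1-\eta$.

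A *set system* consists of a set $U$, a family $\mathcal R$ of subsets of $U$, and an integer $\sigma$. It is *coverable* if at most $\sigma$ members of $\mathcal R$ cover $U$. It is *$p$-sparse* if every choice of at most $\sigma$ members covers at most $p|U|$ elements. Replacing each element by the same number of copies preserves both properties. We use two known results.

**Fact 1.** [10] *For every $p\in(1/\rho,1)$, it is NP-hard to distinguish coverable set systems (yes-instances) from $p$-sparse ones.*

**Fact 2.** [17, Lemma 9] *Assume the SSEH. For every $\eta>0$, it is NP-hard to distinguish bipartite graphs with $N$ nodes on each side that contain $K_{(1/2-\eta)N,(1/2-\eta)N}$ (yes-instances) from those that contain no $K_{\eta N,\eta N}$.*

We need a version of Fact 2 with an arbitrary fraction in place of $1/2$. In a bipartite graph, the *density* of a subset of one side is its size divided by the size of that side, and $\Gamma(\cdot)$ denotes the neighborhood.

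**Lemma 8.** *Assume the SSEH, and let $\theta,\delta\in(0,1)$ satisfy $2\delta\le\theta\le1-2\delta$. It is NP-hard to distinguish the following two kinds of bipartite graphs $H$ with sides $X$ and $Y$:*

- separable *(yes-instances): some $X'\subseteq X$ of density at least $\theta-\delta$ has $|\Gamma(X')|\le(\theta+\delta)|Y|$;*
- expanding: *every $X'\subseteq X$ of density at least $\delta$ has $|\Gamma(X')|\ge(1-\delta)|Y|$.*

*Proof.* Choose an integer $r$ with $2^{-r}\le\delta/2$, and put $\eta=\delta/(2r)$. Let $H_0$, with sides $X_0$ and $Y_0$, be the bipartite complement of a graph from Fact 2. We may assume $N\ge1/\eta$. Let $X=X_0^r$ and $Y=Y_0^r$, and join $x$ and $y$ in $H$ if $x_iy_i$ is an edge of $H_0$ for every $i$.

In a yes-instance, there are sets $X_1\subseteq X_0$ and $Y_1\subseteq Y_0$ with densities within $\eta$ of $1/2$ such that $\Gamma(X_1)\subseteq Y_1$ in $H_0$. List the subsets of $\{1,\dots,r\}$ by nonincreasing size, and let $\mathcal U$ consist of the first $\lceil\theta2^r\rceil$. This family is closed under taking supersets. Put

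$$X'=\{x:\{i:x_i\in X_1\}\in\mathcal U\},\qquad Y'=\{y:\{i:y_i\in Y_1\}\in\mathcal U\}.$$

Then $\Gamma(X')\subseteq Y'$. Both densities are within $r\eta$ of $|\mathcal U|/2^r$, hence within $\delta$ of $\theta$. So $H$ is separable.

In a no-instance, any two sets of density at least $\eta$ on opposite sides of $H_0$ are joined by an edge. We show by induction on $j$ that any two sets $X'\subseteq X_0^j$ and $Y'\subseteq Y_0^j$ of density at least $j\eta$ are joined in the $j$-fold product. Let $j\ge2$. The first coordinates whose fiber in $X'$ has density at least $(j-1)\eta$ form a set of density at least $\eta$, since otherwise $X'$ would have density below $j\eta$. The same holds for $Y'$. Choose an edge of $H_0$ between these two sets, and apply the induction hypothesis to the fibers of its ends.

For $j=r$, it follows that if $X'$ has density at least $\delta$, then $Y\setminus\Gamma(X')$ has density below $\delta$. So $H$ is expanding. □

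**The network.** Given a set system, a bipartite graph $H$ and $\varepsilon>0$, we build the following instance, with $\sigma$ taken from the set system.

- The events are $v_1$, the sets $R\in\mathcal R$, the pairs $(i,y)\in U\times Y$, and the nodes $x\in X$.
- There is an activity from $v_1$ to every other event, from $R$ to $(i,y)$ whenever $i\in R$, and from $(i,y)$ to $x$ whenever $xy$ is an edge of $H$.
- All durations are $\varepsilon$.
- For (P1), the activities $(v_1,x)$ have weight $1/|X|$. For (P2), the events $x$ have weight $1/|X|$. All other weights are $0$.

Subtracting $\pi_{v_1}$ from all times preserves the slacks and does not increase the cost. In all reductions we therefore assume $\pi_{v_1}=0$. Both objectives are then the average of $\pi_x$ over $x\in X$.

**Theorem 2.** *Assume the SSEH and $\mathrm P\ne\mathrm{NP}$, and let $\lambda>1$. For limited-events:*

1. *there is no $(\lambda,\beta)$-algorithm with $\beta<\rho\lambda/(\lambda-1)$;*
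2. *for each fixed $\sigma\ge1$, there is no $(\lambda,\beta)$-algorithm with $\beta<\lambda/(\lambda-1)$.*

*Proof.* Suppose there is an algorithm as in the first statement. Choose rationals $p\in(1/\rho,1)$ and $\theta\in(1-1/\lambda,1)$ with $\beta p\theta<1$. Since also $\lambda(1-\theta)<1$, a sufficiently small rational $\delta>0$ meets the condition of Lemma 8 and satisfies

$$\lambda(1-\theta+2\delta)\le1-\delta,\qquad\beta\big(p(\theta+\delta)+\delta\big)<1-\delta.\tag{6}$$

Given a set system and a graph $H$, copy the elements until $2\sigma+|X|\le\delta|U||Y|$. Build the network with $\varepsilon=\delta/3$, and put

$$\Delta=\big\lfloor\big(p(\theta+\delta)+\delta\big)|U||Y|\big\rfloor .$$

*Claim A. If $H$ is separable and the set system is $p$-sparse, the algorithm returns a timetable of cost at most $1-\delta$.*

Let $X'$ witness separability. Define $\pi_R=\varepsilon$ and

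$$\pi_{(i,y)}=\begin{cases}2\varepsilon&\text{if }y\in\Gamma(X'),\\1+2\varepsilon&\text{otherwise,}\end{cases}\qquad\pi_x=\begin{cases}3\varepsilon&\text{if }x\in X',\\1+3\varepsilon&\text{otherwise.}\end{cases}$$

This is a timetable of cost at most $1-\theta+2\delta$. Consider any scenario $S$. At most $\sigma$ events $R$ are late, each by at most $1$, and at most $\sigma$ pairs are heads of activities in $S$. Any other late pair $(i,y)$ is entered from a late event $R$ by an activity of slack below $1$. Hence $i\in R$ and $y\in\Gamma(X')$, and there are at most $p|U|(\theta+\delta)|Y|$ such pairs.

Even if all events of $X$ are late, at most $\Delta$ events are late in total. So $\mathrm{OPT}(\Delta)\le1-\theta+2\delta$, and the claim follows from (6).

*Claim B. If $H$ is expanding and the set system is coverable, the algorithm returns a timetable of cost greater than $1-\delta$.*

Let $\pi$ have cost at most $1-\delta$. Then $X'=\{x:\pi_x<1\}$ has density at least $\delta$, so $|\Gamma(X')|\ge(1-\delta)|Y|$. Every pair $(i,y)$ with $y\in\Gamma(X')$ precedes an event of $X'$ and is thus scheduled before time $1$. Delay the activities $(v_1,R)$ for the sets of a cover. All these pairs become late. By (6), their number is at least $(1-\delta)|U||Y|>\beta\Delta$. So $\pi$ is not $\beta\Delta$-robust, which proves the claim.

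Each claim combines a yes-instance of one problem with a no-instance of the other. We conclude with Selman's selection argument [20]. Given Boolean formulas $\psi_0$ and $\psi_1$, construct $H$ from $\psi_0$ by Lemma 8, and the set system from $\psi_1$ by Fact 1. Run the algorithm. Select $\psi_0$ if the cost is at most $1-\delta$, and $\psi_1$ otherwise.

If exactly one of the formulas is satisfiable, the two claims show that it is selected. Hence a satisfiable formula is selected whenever there is one. To decide whether a formula is satisfiable, apply this selection to its two restrictions on the first variable, continue with the next variable, and evaluate the final assignment. This gives $\mathrm P=\mathrm{NP}$.

For the second statement, take $p=1$ and $\mathcal R=\{U\}$. This set system is both coverable and $1$-sparse for every $\sigma\ge1$. Since $\beta<\lambda/(\lambda-1)$, we can again choose $\theta$ and $\delta$ satisfying (6). Claims A and B then distinguish the two cases of Lemma 8. □

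A $(1,\beta)$-algorithm is a $(\lambda,\beta)$-algorithm for every $\lambda>1$. This gives the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 2, limited-events has no $(1,\beta)$-algorithm for any constant $\beta$, even for $\sigma=1$.*

### 4.2 Algorithms for arbitrary σ on an arbitrary DAG

The output of $\mathsf{Alg}_\gamma$ costs no more than the optimum, and it has a guarantee for all delay sizes below $1-\gamma$ at once.

**Theorem 3.** *For limited-events, the timetable $\pi$ returned by $\mathsf{Alg}_\gamma$ satisfies $f(\pi)\le\mathrm{OPT}(\Delta)$ and*

$$D^t(\pi)\le\frac{\rho\Delta}{1-t-\gamma}\qquad\text{for all }0<t<1-\gamma .$$

*Proof.* The cost bound is Lemma 7. Fix $t$ and a scenario $S$, and let $W$ be the set of events with $d_v^t(\pi,S)>0$. Take the branching of Lemma 5. Every $v\in W$ has $m_v\ge1$ and $s(P_v)<t\,m_v$.

Apply Theorem 1 with weight $1$ on $W$ and $0$ elsewhere. It gives an admissible family $\mathcal C$ for which at least $(1-\gamma)|W|$ events of $W$ satisfy (4). For each of them, Lemma 6 with $\tau=(1-\gamma)m_v$ shows that some $B\in\mathcal C$ has $h_v(\pi,B)\ge1-t/(1-\gamma)$. By (5),

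$$\rho\Delta\ge\Psi_\pi(\mathcal C)\ge(1-\gamma)|W|\Big(1-\frac t{1-\gamma}\Big)=(1-t-\gamma)\,|W|.\qquad\square$$

**Corollary 2.** *Let $\lambda>1$. For limited-events, there is a $(\lambda,\beta)$-algorithm for every $\beta>\rho\lambda/(\lambda-1)$. For each fixed $\sigma$, there is one with $\beta=\lambda/(\lambda-1)$.*

*Proof.* Choose $\gamma$ so small that $1-1/\lambda-\gamma\ge\rho/\beta$. Run $\mathsf{Alg}_\gamma$ and return $\lambda\pi$. By Lemma 2 and Theorem 3, $D(\lambda\pi)\le D^{1/\lambda}(\pi)\le\beta\Delta$.

For fixed $\sigma$, all scenarios can be listed, so we can compute a minimizer $\pi$ of $f$ over $\Pi$. Let $t=1/\lambda$, and take $S$, $W$ and the branching as in the previous proof. Lemma 6 with $B=S$ and $\tau=m_v$ gives $h_v(\pi,S)\ge1-t$ for all $v\in W$. Hence $|W|\le\Delta/(1-t)$, and $\lambda\pi$ is as required. □

## 5 Limiting the sum of delays

For this limitation, $\Pi$ is exactly the set of $\Delta$-robust timetables. So the problem is solved optimally for fixed $\sigma$, and we consider only the case that $\sigma$ is part of the input.

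### 5.1 Lower bounds

**Theorem 4.** *Unless $\mathrm P=\mathrm{NP}$, limited-delay has no $(\lambda,\beta)$-algorithm with $\beta<\rho$, for any constant $\lambda\ge1$.*

*Proof.* Choose rationals $p\in(1/\rho,1)$ and $\delta>0$ with $\beta(p+\delta)<1-\delta$. Given a set system from Fact 1, copy its elements until $2\sigma+3\le\delta|U|$. Build the network of Section 4.1, where $H$ is a single edge $xy$ and $\varepsilon=\delta/(3\lambda)$. Put $\Delta=\lfloor p|U|\rfloor+2\sigma+3\le(p+\delta)|U|$.

Suppose the system is $p$-sparse. Schedule the sets at $\varepsilon$, the pairs at $2\varepsilon$, and $x$ at $3\varepsilon$. In any scenario, the sets have total delay at most $\sigma$, and $x$ has delay at most $3$. A pair $(i,y)$ receives at most one unit of delay from the late sets containing $i$, and at most one more if an activity entering it is delayed. So the pairs have total delay at most $\lfloor p|U|\rfloor+\sigma$. Hence $\mathrm{OPT}(\Delta)\le3\varepsilon$, and the algorithm returns a timetable of cost at most $\delta$.

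Suppose the system is coverable. A timetable of cost at most $\delta$ schedules all pairs by time $\delta$. Delaying the activities $(v_1,R)$ of a cover then causes total delay at least $(1-\delta)|U|>\beta\Delta$. So the returned cost exceeds $\delta$, and the algorithm distinguishes the two cases. □

For $\lambda=1$ a much stronger bound holds. In the *group Steiner problem on trees*, we are given a rooted tree with nonnegative edge costs and $g$ sets of nodes, called groups. The task is to find a cheapest subtree that contains the root and meets every group. Halperin and Krauthgamer give a reduction with gap $\log^{2-\varepsilon}g$, of which we need the following consequence.

**Fact 3.** [14] *Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$, there is no constant $c$ for which a polynomial-time algorithm, given an instance and $C>0$, distinguishes optimum at most $C$ from optimum greater than $c\,C(1+\ln g)$.*

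**Theorem 5.** *Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$, limited-delay has no $(1,\beta)$-algorithm for any constant $\beta$.*

*Proof.* Take a group Steiner instance on $N$ nodes and a bound $C$. We may assume that no group contains the root $v_1$. Put $\sigma=2N$. Delete all edges of cost above $C$, together with the subtrees below them. Replace each remaining edge of cost $c$ by a path of $\lfloor cN/C\rfloor+1$ edges. Let $q(u)$ be the number of edges between $v_1$ and $u$, and delete all nodes with $q(u)>\sigma$.

Call a subtree *small* if it contains $v_1$ and has at most $\sigma$ edges. A solution of cost at most $C$ becomes a small subtree. Conversely, the groups met by a small subtree can be connected to the root at cost at most $2C$ in the original tree. If a group has become empty, the optimum exceeds $C$ and we are done. Otherwise every group is met by some small subtree.

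Let $N'$ be the number of nodes of the new tree, and put $M=\sigma(N'+1)$, $K=2\sigma+2$ and $\Delta=2M$. Direct the tree away from $v_1$ and give its arcs duration $1$. For each group, add $M$ *terminal* events. Each terminal is entered from $v_1$ by an activity of duration $1$, and from every node $u$ of its group by an activity of duration $K-2q(u)$. The cost is the sum of the terminal times, which can be expressed by both (P1) and (P2).

Run the supposed algorithm to obtain $\pi$, and let $Z=MgK-f(\pi)$.

If the optimum is at most $C$, some small subtree meets all groups. Delaying its arcs forces each of its nodes $u$ to time at least $2q(u)$, and so every terminal to time at least $K$. The total delay is then at least $Z$. Hence $Z\le\beta\Delta=2\beta M$.

Conversely, suppose $Z\le2\beta M$. Let $\omega_1,\dots,\omega_g\ge0$ be weights such that the groups met by any small subtree have total weight at most $1$. In particular, $\omega_i\le1$ for all $i$. Schedule each tree node $u$ at $q(u)$, and the terminals of group $i$ at $K-\omega_i$. This is a timetable, and we show that it is $\Delta$-robust.

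Given a scenario $S$, let $T$ be the small subtree of those nodes whose entire path from $v_1$ lies in $S$. After recovery, a tree node $u$ takes place at time $2q(u)$ if $u\in T$, and by time $2q(u)-1$ otherwise. Consider a terminal of group $i$ with no entering activity in $S$. It has delay at most $\omega_i$ if $T$ meets the group, and delay $0$ otherwise. Entering activities in $S$ add at most $1$ to the delay of a terminal, and they affect at most $\sigma$ terminals. Each tree node has delay at most $\sigma$. The total delay is thus at most $M+\sigma+\sigma N'=\Delta$.

It follows that $f(\pi)\le\mathrm{OPT}(\Delta)\le MgK-M\sum_i\omega_i$, so $\sum_i\omega_i\le Z/M\le2\beta$ for all such weights.

Now let $I$ be a nonempty set of groups, and let $j$ be the largest number of them met by one small subtree. Weight $1/j$ on $I$ and $0$ elsewhere shows $j\ge|I|/(2\beta)$. Choosing subtrees greedily, we meet all groups with at most $1+2\beta\ln g$ small subtrees. So the optimum is at most $2C(1+2\beta\ln g)$. The test $Z\le2\beta M$ therefore contradicts Fact 3. □

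### 5.2 Algorithms for arbitrary σ on an arbitrary DAG

**Theorem 6.** *For limited-delay, the timetable $\pi$ returned by $\mathsf{Alg}_\gamma$ satisfies $f(\pi)\le\mathrm{OPT}(\Delta)$ and*

$$D^{1-\gamma}(\pi)\le\frac{\rho\Delta}{1-\gamma}.$$

*Proof.* The cost bound is Lemma 7. Let $t=1-\gamma$, fix a scenario $S$, and take the branching of Lemma 5. Every late event has $m_v\ge1$ and $d_v^t(\pi,S)=t\,m_v-s(P_v)>0$.

Apply Theorem 1 with the weights $d_v^t(\pi,S)$ to obtain an admissible family $\mathcal C$. If a late event $v$ satisfies (4), then Lemma 6 with $\tau=t\,m_v$ gives $h_v(\pi,B)\ge d_v^t(\pi,S)$ for some $B\in\mathcal C$. By (5),

$$\rho\Delta\ge\Psi_\pi(\mathcal C)\ge(1-\gamma)\sum_{v\in V}d_v^t(\pi,S).\qquad\square$$

**Corollary 3.** *For limited-delay, there is a $(\lambda,\beta)$-algorithm for all $\lambda>1$ and $\beta>\rho$.*

*Proof.* Choose $\gamma$ with $1/(1-\gamma)\le\lambda$ and $\rho/(1-\gamma)^2\le\beta$. Run $\mathsf{Alg}_\gamma$ and return $\pi/(1-\gamma)$. By Lemma 2 and Theorem 6, this timetable costs at most $\lambda\,\mathrm{OPT}(\Delta)$, and its total delay in any scenario is at most $D^{1-\gamma}(\pi)/(1-\gamma)\le\beta\Delta$. □

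## 6 Conclusions

Under the stated complexity assumptions, we have determined the trade-off between cost and recovery budget that polynomial-time algorithms can achieve on arbitrary DAGs, for both limitations of [6] and every constant $\lambda>1$. The thresholds are built from two separate factors. Counting late events instead of summing their delays contributes $\lambda/(\lambda-1)$. An unbounded number of delays contributes $e/(e-1)$. The second factor already appears in instances where only the overlap of the affected regions matters. Reinforcement between delays thus causes no further loss when $\lambda>1$, although for limited-delay it rules out every constant at $\lambda=1$.

Some questions remain open. When $\sigma$ is part of the input, we have not decided whether the thresholds themselves are attained. Our algorithm lists all bursts, and a practical method would have to avoid this. Finally, Theorem 1 uses acyclicity and a common delay bound $\alpha$, so periodic networks and activity-dependent bounds call for a separate analysis.
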